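\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\amin}{\underline{a}}
\newcommand{\amax}{\bar{a}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\Var}{\operatorname{Var}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Thresholds for Macroscopic Chaos and Large Deviations\\
in Lattice Networks of Noisy Neurons with Bounded Synapses}
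\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a lattice network of noisy neurons can amplify a small
perturbation. The neurons are indexed by $\Z^d$, have any well-posed internal
dynamics, and receive nondegenerate additive Gaussian noise with summable
correlations. They interact in pairs, through synapses which may depend on time
and on past activity and which are bounded by a summable kernel $\kappa$. Let
$r_i$ be the radius outside which $\kappa$ has mass at most $2^{-i}$. If
$\sum_i 1/\log r_i=\infty$, as for every summable power law, then the mean
activity of the infinite network, as a function of a uniform stimulus, has zero
topological entropy and no positive Lyapunov exponent. If the series converges
and $\kappa^k=O(|k|^{-\chi})$ for some $\chi>0$, we construct a time-dependent
network whose mean activity has positive entropy. For
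$\kappa^k\asymp(1+|k|)^{-\alpha}$ we find the smallest large deviation cost per
neuron, over all such networks, of a macroscopic fluctuation by time $T$. It is
$\exp(-T^{\Delta+o(1)})$ with $\Delta=\log_2\frac{2d}{2\alpha-d}$ if
$d<\alpha<3d/2$, and $T^{-d/\min(1,2\alpha-3d)+o(1)}$ if $\alpha>3d/2$. The same
exponents give the worst-case time for which the infinite network describes a
finite one.

\medskip\noindent
\textbf{MSC:} Primary 60K35, 60F10; secondary 92B20, 82C32, 37B40.

\noindent
\textbf{Keywords:} neural network, lattice, large deviations, collective chaos,
relative entropy, long-range first-passage percolation, finite-size effects.
\end{abstract}

\section{Introduction}

This paper is about the long-time macroscopic behaviour of neural networks whose
synapses are not scaled by the number of neurons. Macroscopic equations for
neural activity are usually derived from mean-field models such as
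\begin{equation}\label{eq:mf}
dX^j_t=\Big[b(X^j_t)+\frac1N\sum_{k=1}^N \Lambda_t(X^j,X^k)\Big]dt+dW^j_t ;
\end{equation}
see \cite{baladron}. The limit of \eqref{eq:mf} is a nonlinear dynamical system,
and it may have unstable states or be chaotic. Chaos of population averages is
well known in globally coupled systems \cite{shibata,ahmad}. When it occurs, a
fluctuation of size $N^{-1/2}$ is expected to become macroscopic in a time of
order $\log N$.

Faugeras and MacLaurin \cite{fm} questioned the factor $1/N$. They placed the
neurons on a lattice, with correlated noise and with plastic synapses whose
strength is summable over the distance. For each fixed time $T$ they obtained a
Large Deviation Principle (LDP) for the empirical measure. Their aims were to pass
from microscopic to macroscopic descriptions, and to estimate how likely a finite
network is to leave its limit. Their Lipschitz estimate for the solution is doubly
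exponential in $T$, so it says little about either question at large times. The
extensions to sparse graphs in \cite{maclaurin,lrw} also concern a fixed time
interval.

We ask whether such a network can still be macroscopically chaotic, and how the
cost of a large deviation depends on $T$. For short-range interactions, Bohr,
Grinstein, He and Jayaprakash \cite{bghj} argued on physical grounds that spatial
averages cannot be chaotic, although simulations show that they can be
quasi-periodic \cite{chate}. Summable kernels lie between this case and
\eqref{eq:mf}.

We answer both questions for pair interactions bounded by a summable kernel
$\kappa$, and for nondegenerate additive Gaussian noise with summable
correlations. Here chaos means exponential sensitivity of the mean activity to a
finite-dimensional parameter, such as the strength of a stimulus.
Theorem~\ref{thm:chaos} gives a series test on $\kappa$. If the series diverges,
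no network bounded by $\kappa$ is macroscopically chaotic. If it converges, and
$\kappa^k$ is bounded by some negative power of $|k|$, then some network is. The
threshold lies beyond every summable power law, but strictly within the summable
kernels.

For $\kappa^k\asymp(1+|k|)^{-\alpha}$, Theorems~\ref{thm:power} and
\ref{thm:horizon} give the following worst-case values, up to $o(1)$ in the
exponents. The horizon is the time for which a network of side $n$ is described
by the infinite one, and $\Delta=\log_2\frac{2d}{2\alpha-d}$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c}
decay of the synapses & cost per neuron of a deviation by time $T$ & horizon\\
\hline
$d<\alpha<3d/2$ & $\exp(-T^{\Delta})$ & $(\log n)^{1/\Delta}$\\
$3d/2<\alpha\le(3d+1)/2$ & $T^{-d/(2\alpha-3d)}$ & $n^{2\alpha-3d}$\\
$\alpha>(3d+1)/2$ & $T^{-d}$ & $n$
\end{tabular}
\end{center}
The bounds hold for every network in the class, with no smallness, smoothness or
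monotonicity assumption. The networks which attain them are built for that
purpose. Their synapses depend explicitly on time, as is allowed in \cite{fm}.

The bounds start from the relative entropy hierarchy of Lacker \cite{lacker}.
Lacker, Yeung and Zhou \cite{lyz} discovered that this hierarchy is dominated by
a first-passage percolation, and that there is some freedom in the percolation
rates. They used this to compare dense networks with product measures. We apply
their method to an arbitrary perturbation of the interacting law, and we show
that it is then sharp on the lattice. For this one must choose rates close to
$|k|^d(\kappa^k)^2$. The choice $\kappa^k$ would give the thresholds $2d$ and
$2d+1$ of long-range first-passage percolation, found by Chatterjee and Dey
\cite{cd}, and these are not optimal here. The thresholds $2d$ and $2d+1$ also
govern the Lieb--Robinson bounds for quantum systems \cite{tran-bound}; see
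\cite{shou} for the Frobenius norm. Our results may be seen as a counterpart of
those bounds for classical noisy systems.

Our growth estimates use the self-bounding inequality of Trapman \cite{trapman}
and of \cite{cd}. Our series test is a form of the integral condition which they
showed to be sufficient for exponential growth. The extremal networks are built by
doubling: two copies of a smaller scheme are joined by one long-range step. This
idea is familiar from long-range percolation \cite{biskup} and from quantum state
transfer \cite{tran-protocol}. Here it has to be carried out with bounded signals
and with fresh noise at every step.

Section~\ref{sec:model} describes the model and states the results.
Section~\ref{sec:upper} proves the bounds which hold for all networks, and
Section~\ref{sec:lower} constructs the networks which attain them.
Section~\ref{sec:fhn} applies the bounds to FitzHugh--Nagumo neurons with Hebbian
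learning.

\section{Outline of the Model and Statement of Results}\label{sec:model}

We first fix the notation and state the theorems. The assumptions, which are in
force throughout the paper, are collected in Section~\ref{sec:assumptions}.

\subsection{Preliminaries}

We write $|k|$ for the supremum norm on $\Z^d$, $V_n=\{k:|k|\le n\}$, and
$\T=\mathcal C([0,\infty),\R)$. Relative entropy is denoted by $H(Q|P)$, and
$\|Q-P\|=\sup_{|f|\le1}|\int f\,dQ-\int f\,dP|$. Pinsker's inequality then reads
$\|Q-P\|^2\le2H(Q|P)$. If $Q$ is the law of a family of paths, $Q^A_t$ is the law
of the paths with indices in $A$, restricted to $[0,t]$. The letters $c,C$ denote
positive constants which may change from line to line.

Fix a kernel $\kappa^k\ge0$, $k\in\Z^d$, with $\kappa_*=\sum_k\kappa^k<\infty$,
and let
\[
\bar\kappa_r=\sum_{|k|>r}\kappa^k,\qquad
r_i=\min\{r\in\Z:\ r\ge2,\ \bar\kappa_r\le2^{-i}\}\quad(i\ge1).
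\]

Given summable rates $q^k\ge0$, place arrows from $j$ to $j+k$ at the times of a
Poisson process of rate $q^k$, independently for all $j$ and all $k\neq0$. A
\emph{chain} is a path of arrows with increasing times. Let $\A_t$ be the set of
sites reached from $0$ by chains in $[0,t]$, including $0$ itself, and let
$g(t)=\E|\A_t|$. We call $q$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
\sum_{k\ne0}\frac{(\kappa^k)^2}{q^k}\le\frac{\amin}{2}\qquad(0/0=0).
\end{equation}
Here $\amin\le\amax$ are the bounds on the noise in Assumption~\ref{ass:noise}.
For example, $q=2\kappa_*\kappa/\amin$ is admissible. Define
\[
\Gamma(T)=\inf_{q\text{ admissible}}g(T),\qquad
\Gamma_*(T)=\frac{2\amax}{\amin}\,\Gamma(T).
\]

\subsection{The Model and Main Results}

The finite network is that of \cite{fm}, with a stimulus $\theta\in\R$ applied to
every neuron during the first unit of time. For $j\in V_n$,
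\begin{equation}\label{eq:finite}
U^j_t=U^j_0+\int_0^t\Big(\mathfrak b_s(U^j)+\theta\one_{[0,1]}(s)
+\sum_{k\in V_n}\Lambda^k_s\big(U^j,U^{(j+k)\bmod V_n}\big)\Big)ds+W^{n,j}_t .
\end{equation}
The initial values are independent with a common law $\rho$, and are independent
of the noise. The interactions satisfy $|\Lambda^k|\le\kappa^k$. We write $P^n$,
or $P^{n,\theta}$, for the law of the solution. The infinite network is
\begin{equation}\label{eq:infinite}
U^j_t=U^j_0+\int_0^t\Big(\mathfrak b_s(U^j)+\theta\one_{[0,1]}(s)
+\sum_{k\in\Z^d}\Lambda^k_s(U^j,U^{j+k})\Big)ds+W^j_t,\qquad j\in\Z^d .
\end{equation}
The kernel and the noise are regarded as given. A \emph{network} is a choice of
$(\rho,\mathfrak b,\Lambda)$. As in \cite{fm}, the empirical measure $\hat\mu^n$
is the average of the Dirac masses at the $|V_n|$ shifts of the periodic
extension of $U$.

\begin{theorem}\label{thm:entropy}
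The following hold for every network and every $T>0$.
\begin{enumerate}
\item[(i)] Equation \eqref{eq:infinite} has a weak solution, and its law $P$ is
unique. For every finite $A$, $\|(P^n)^A_T-P^A_T\|\to0$ as $n\to\infty$.
\item[(ii)] Write $\mu_T=\mu_T^{\theta,\rho}$ for the one-neuron marginal
$P^{\{0\}}_T$. Then
\[
H\big(\mu_T^{\theta',\rho'}\,\big|\,\mu_T^{\theta,\rho}\big)\le
\Gamma(T)\Big(H(\rho'|\rho)+\frac{(\theta'-\theta)^2}{\amin}\Big).
\]
\item[(iii)] For every law $Q$ on $\mathcal C([0,T],\R)^{V_n}$,
\begin{equation}\label{eq:subadd}
\sum_{j\in V_n}H\big(Q_T^{\{j\}}\,\big|\,(P^n)_T^{\{j\}}\big)
\le\Gamma_*(T)\,H\big(Q\,\big|\,(P^n)^{V_n}_T\big).
\end{equation}
If $f$ is a measurable function of the path on $[0,T]$ with $|f|\le1$, then for
all $\eta>0$
\begin{equation}\label{eq:conc}
P^n\Big(\Big|\frac1{|V_n|}\sum_{j\in V_n}f(U^j)-\E_{P^n}f(U^0)\Big|\ge\eta\Big)
\le2\exp\Big(-\frac{|V_n|\eta^2}{2\Gamma_*(T)}\Big).
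\end{equation}
\item[(iv)] Suppose that the laws of $\hat\mu^n$ on $[0,T]$ satisfy an LDP at
speed $|V_n|$ with rate function $I_T$, as in \cite{fm}. Then
$I_T(\nu)\ge H(\nu^{\{0\}}_T|\mu_T)/\Gamma_*(T)$ for every $\nu$.
\end{enumerate}
\end{theorem}

An \emph{observable} is a family $f=(f_t)_{t\ge0}$, where $f_t$ is a measurable
function of the path on $[0,t]$ and $|f_t|\le1$. Its population average and its
mean are
\[
\m^n_t=\frac1{|V_n|}\sum_{j\in V_n}f_t(U^j),\qquad
\m_t(\theta)=\int f_t\,d\mu_t^{\theta,\rho}.
\]
By Theorem~\ref{thm:entropy}, $\m_t^n\to\m_t(\theta)$ in probability for each $t$.
Thus $t\mapsto\m_t(\theta)$ is the macroscopic trajectory.

Fix a bounded interval $\Theta$ of stimuli. Let $\mathcal N(T,\eta)$ be the
largest size of a subset of $\Theta$ in which any two distinct points satisfy
$\sup_{t\le T}|\m_t(\theta)-\m_t(\theta')|\ge\eta$. The \emph{macroscopic
entropy}, in the sense of Bowen, and the \emph{macroscopic Lyapunov exponent} are
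\[
h=\sup_{\eta>0}\limsup_{T\to\infty}\frac{\log\mathcal N(T,\eta)}T,\qquad
\lambda=\limsup_{T\to\infty}\frac1T\log\,\sup_{t\le T}\,
\sup_{\theta\ne\theta'\in\Theta}\frac{|\m_t(\theta)-\m_t(\theta')|}{|\theta-\theta'|}.
\]
Since $\Theta$ is bounded, $h\le\max(\lambda,0)$. Our first main result decides
when these can be positive.

\begin{theorem}\label{thm:chaos}
\begin{enumerate}
\item[(a)] If $\sum_{i\ge1}1/\log r_i=\infty$, then $\log\Gamma(T)=o(T)$. Hence
$\lambda\le0$ and $h=0$ for every network, every observable and every bounded
interval $\Theta$.
\item[(b)] Suppose that $\sum_{i\ge1}1/\log r_i<\infty$ and that
$\kappa^k=O(|k|^{-\chi})$ for some $\chi>0$. Then there are a network, an
observable and a bounded interval $\Theta$ for which $\lambda\ge h>0$. The network
has $\rho=\delta_0$ and $\mathfrak b=0$. Its interactions $\Lambda^k_t$ depend
continuously on $t$, and are Lipschitz in the paths with constant $C\kappa^k$.
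\end{enumerate}
\end{theorem}

The extra condition in (b) holds for every summable kernel which decreases with
$|k|$. For such kernels the series test is therefore necessary and sufficient. The
series converges together with
$\int^\infty\log(1/\bar\kappa_r)\,(r\log^2r)^{-1}dr$. As an example, let
\[
\kappa^k=|k|^{-d}\exp\big(-\log|k|/(\log\log|k|)^{\beta}\big)
\quad\text{for large }|k|,\qquad\beta\ge0.
\]
Then $\log r_i\asymp i(\log i)^\beta$, and macroscopic chaos is possible exactly
when $\beta>1$.

We turn to power laws. For $\alpha>d$ with $\alpha\ne3d/2$, let
$\Delta=\log_2\frac{2d}{2\alpha-d}$ and $\zeta_*=\min(1,2\alpha-3d)$. For
$\varepsilon\in\R$ let
\[
\mathcal G(T,\varepsilon)=
\begin{cases}\exp(T^{\Delta+\varepsilon}),&\alpha<3d/2,\\
T^{d/\zeta_*+\varepsilon},&\alpha>3d/2,\end{cases}
\qquad
\mathcal H(n,\varepsilon)=
\begin{cases}(\log n)^{1/\Delta+\varepsilon},&\alpha<3d/2,\\
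n^{\zeta_*+\varepsilon},&\alpha>3d/2.\end{cases}
\]

\begin{theorem}\label{thm:power}
Let $\alpha>d$ and $\alpha\ne3d/2$.
\begin{enumerate}
\item[(a)] If $\kappa^k\le C(1+|k|)^{-\alpha}$, then for each $\varepsilon>0$ we
have $\Gamma(T)\le\mathcal G(T,\varepsilon)$ for all large $T$.
\item[(b)] If $\kappa^k\ge c(1+|k|)^{-\alpha}$, there are a time-dependent
network, an observable and stimuli $\theta_T>0$ with the following properties.
For each $\varepsilon>0$ and all large $T$,
\begin{equation}\label{eq:gain}
\theta_T^{-2}\ge\mathcal G(T,-\varepsilon),\qquad
\m_T(\theta_T)-\m_T(0)\ge\tfrac14,
\end{equation}
and, in the absence of a stimulus,
\begin{equation}\label{eq:cheap}
\liminf_{n\to\infty}\frac1{|V_n|}\log
P^{n,0}\big(\m^n_T-\m_T(0)\ge\tfrac18\big)\ge-\frac{\theta_T^2}{2\amin}.
\end{equation}
\end{enumerate}
\end{theorem}

Thus the sensitivity bound in Theorem~\ref{thm:entropy}(ii) and the deviation
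bound \eqref{eq:conc} are both attained, up to $o(1)$ in the exponents, by a
single network. For $\alpha\le(3d+1)/2$ this network has continuous Lipschitz
interactions. For larger $\alpha$ we use nearest-neighbour interactions which are
only measurable. The last result gives the horizon.

\begin{theorem}\label{thm:horizon}
Let $\alpha>d$, $\alpha\neq3d/2$ and $\varepsilon>0$.
\begin{enumerate}
\item[(a)] If $\kappa^k\le C(1+|k|)^{-\alpha}$ and
$T_n\le\mathcal H(n,-\varepsilon)$, then for each $\eta>0$
\[
P^{n,\theta}\big(|\m^n_{T_n}-\m_{T_n}(\theta)|\ge\eta\big)\to0,
\]
uniformly over networks, observables and stimuli.
\item[(b)] For the network and observable of Theorem~\ref{thm:power}(b), and
$T_n=\mathcal H(n,\varepsilon)$,
\[
\liminf_{n\to\infty}\ \max_{\theta\in\{0,\theta_{T_n}\}}
P^{n,\theta}\big(|\m^n_{T_n}-\m_{T_n}(\theta)|\ge\tfrac18\big)\ge\tfrac12 .
\]
\end{enumerate}
\end{theorem}

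\begin{remark}
Theorem~\ref{thm:chaos}(a) restricts the macroscopic equations which can hold
exactly. Suppose that the initial law $\rho^x$ depends on a point $x$ of an open
set $O\subset\R^p$, with $H(\rho^{x'}|\rho^x)\le C|x'-x|^2$. Suppose also that the
means of $p$ observables equal $\varphi_t(x)$ for all $t\ge0$, where $\varphi$ is
the flow of a $C^1$ vector field. If the series diverges, then by
Theorem~\ref{thm:entropy}(ii) the Lipschitz constant of $\varphi_t$ on $O$ is at
most $e^{o(t)}$. So $O$ contains no linearly unstable equilibrium, and no compact
invariant set of positive topological entropy.
\end{remark}

\begin{remark}
We claim nothing about the entropy of infinite-dimensional families of initial
laws, and we do not claim that a single macroscopic trajectory is regular. Nor do
we decide whether parts (b) can be realised by time-homogeneous Markov networks
with noise in every variable. At $\alpha=3d/2$, comparison with nearby exponents
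shows that $\Gamma$ grows faster than every power and more slowly than every
stretched exponential.
\end{remark}

\subsection{Assumptions}\label{sec:assumptions}

\begin{assumption}\label{ass:noise}
The coefficients $a^j=a^{-j}$ are absolutely summable, and
$\sum_ja^je^{i\langle j,\omega\rangle}>0$ for all $\omega$. The noises are
Brownian motions with covariances
\[
\E[W^j_tW^k_t]=t\,a^{k-j},\qquad \E[W^{n,j}_tW^{n,k}_t]=t\,a^{(k-j)\bmod V_n}.
\]
\end{assumption}

There are then constants $0<\amin\le\amax$ such that the operator $(a^{k-j})$,
and the matrices $(a^{(k-j)\bmod V_n})$ for all large $n$, have spectrum in
$[\amin,\amax]$. We only consider such $n$.

\begin{assumption}\label{ass:neuron}
The map $U\mapsto U-\int_0^\cdot\mathfrak b_s(U)\,ds$ is a bijection of $\T$.
This map and its inverse are measurable and non-anticipating.
\end{assumption}

This says only that an isolated neuron has a well-defined response to each input.

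\begin{assumption}\label{ass:synapse}
Each $\Lambda^k:[0,\infty)\times\T\times\T\to\R$ is progressively measurable, and
$|\Lambda^k|\le\kappa^k$.
\end{assumption}

Delays and pairwise learning rules are included. Unlike \cite{fm}, we need no
Lipschitz condition, but we exclude interactions of linear growth and we require
the noise to be nondegenerate. Some noise is necessary. Without it, a spatially
constant solution follows a single-site equation, which may well be chaotic.

\section{Proofs of the Upper Bounds}\label{sec:upper}

Let $Z^j=U^j-\int_0^\cdot\mathfrak b_s(U^j)ds$. By Assumption~\ref{ass:neuron},
this change of variables preserves Assumption~\ref{ass:synapse} and all relative
entropies and distances between marginals. So we may take $\mathfrak b=0$ when
estimating them. By Girsanov's theorem, \eqref{eq:finite} then has a weak solution
which is unique in law.

\subsection{The Entropy Inequality}

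The next proposition is the argument of \cite{lacker,lyz}, with an interacting
reference law and an arbitrary additional drift.

\begin{proposition}\label{prop:hier}
Let $B$ be a finite set and let $W$ be a Brownian motion in $\R^B$ with covariance
matrix $a\ge\amin$. Let $\Lambda^{ji}$ be bounded and progressively measurable,
with $|\Lambda^{ji}|\le\kappa^{ji}$ for $i\ne j$. On any filtered space, consider
\[
dZ^j_t=\Big(\sum_{i\in B}\Lambda^{ji}_t(Z^j,Z^i)+u^j_t\Big)dt+dW^j_t,\qquad j\in B.
\]
Let $P$ be the law of a solution with $u=0$. Let $Q$ be the law of a solution
with $u$ progressively measurable and $\E\int_0^T|u_t|^2dt<\infty$. Put
$H_t(A)=H(Q^A_t|P^A_t)$, and assume that $H_0(B)<\infty$.

Suppose that $\sum_{i\ne j}(\kappa^{ji})^2/q^{ji}\le\amin/2$ for every $j$. Let
$(\A_t)$ be the Markov chain on subsets of $B$ which jumps from $A$ to
$A\cup\{i\}$, $i\notin A$, at rate $\sum_{j\in A}q^{ji}$. Then for every
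$A\subset B$,
\[
H_T(A)\le\E_A\big[H_0(\A_T)\big]
+\frac1{\amin}\sum_{j\in B}\Prob_A(j\in\A_T)\;\E\int_0^T|u^j_t|^2dt .
\]
\end{proposition}

\begin{proof}
We use two standard facts; see \cite[Chapter 7]{ls} and \cite[Section 4]{lacker}.
First, in its own filtration $(\mathcal F^A_t)$, the process $Z^A$ solves an
equation with the same noise covariance $a_A$, whose drift is the conditional
expectation of the original drift. Second, consider two such equations, where the
first drift is square integrable and the second is bounded. The relative entropy
of their laws on $[0,t]$ is the initial relative entropy plus
$\frac12\E\int_0^t\langle D_s,a_A^{-1}D_s\rangle ds$, where $D$ is the difference
of the drifts and the expectation is under the first law.

Since $a_A\ge\amin$, the function $t\mapsto H_t(A)$ is finite and absolutely
continuous, and for almost every $t$
\[
\frac{d}{dt}H_t(A)\le\frac1{2\amin}\sum_{j\in A}
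\E\Big[\Big(\E[u^j_t|\mathcal F^A_t]+\sum_{i\notin A}D^{ji}\Big)^2\Big].
\]
Here the expectations refer to the solution with law $Q$, and
\[
D^{ji}=\int\Lambda^{ji}_t(Z^j,\cdot)\,d\big(Q_t^{i|A}-P_t^{i|A}\big),
\]
where $Q_t^{i|A}$ and $P_t^{i|A}$ are the conditional laws of $Z^i_{[0,t]}$ given
$Z^A_{[0,t]}$. The terms with $i\in A$ have cancelled.

Let $h_i=H(Q_t^{i|A}|P_t^{i|A})$. The chain rule gives
$\E h_i=H_t(A\cup\{i\})-H_t(A)$, and Pinsker's inequality gives
$|D^{ji}|\le\kappa^{ji}\sqrt{2h_i}$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_{i\notin A}D^{ji}\Big)^2
\le2\sum_{i\notin A}\frac{(\kappa^{ji})^2}{q^{ji}}\sum_{i\notin A}q^{ji}h_i
\le\amin\sum_{i\notin A}q^{ji}h_i .
\]
Using $(x+y)^2\le2x^2+2y^2$, we obtain
\[
\frac d{dt}H_t\le e_t+\mathcal LH_t,\qquad
e_t(A)=\frac1{\amin}\sum_{j\in A}\E|u^j_t|^2,
\]
where $\mathcal L$ is the generator of $(\A_t)$. The semigroup of $\mathcal L$
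preserves inequalities, so
$\frac d{dt}\big(e^{(T-t)\mathcal L}H_t\big)\le e^{(T-t)\mathcal L}e_t$.
Integrate over $[0,T]$ and use $\A_{T-t}\subset\A_T$.
\end{proof}

We return to the arrows on $\Z^d$. Let $\pi^R_t(x)$ be the probability that $x$
is reached from $0$ by time $t$ using only arrows of length at most $R$. For
$y\ge0$, put
\[
\Phi_R(t,y)=\sum_xe^{y|x|}\pi^R_t(x),\qquad g_R(t)=\Phi_R(t,0),\qquad
q_*=\sum_kq^k,\qquad\bar q(R)=\sum_{|k|>R}q^k .
\]
These functions increase with $t$.

\begin{lemma}\label{lem:basic}
We have $g(t)\le e^{q_*t}$. For $1\le r<R$,
\begin{gather}
\Phi_R(t+s,y)\le\Phi_R(t,y)\Phi_R(s,y),\qquad\Phi_R(t,1/R)\le e^{eq_*t},
\label{eq:submult}\\
g_R(t)\le CR^d(1+t)^d,\label{eq:cone}\\
\Phi_R(t,y)\le\Phi_r(t,y)+e^{yR}\,\bar q(r)\int_0^t\Phi_r(s,y)\Phi_R(t-s,y)\,ds,
\label{eq:duhamel}\\
g(t)\le g_r(t)+\bar q(r)\int_0^tg_r(s)g(t-s)\,ds.\label{eq:duhamel0}
\end{gather}
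The bounds \eqref{eq:submult} and \eqref{eq:cone} also hold for $R=1$.
\end{lemma}

\begin{proof}
The expected number of chains of $l$ arrows from $0$ in $[0,t]$ is $(q_*t)^l/l!$.
This gives the bounds on $g(t)$ and $\Phi_R(t,1/R)$. Cutting a chain at time $t$
gives the first bound in \eqref{eq:submult}. By the second, the sites with
$|x|>eq_*Rt$ contribute at most $1$ to $g_R(t)$, which proves \eqref{eq:cone}.

Now cut a chain at its first arrow of length greater than $r$, if it has one. The
arrows before and after any given time are independent, so
\[
\pi_t^R(x)\le\pi^r_t(x)+\int_0^t\sum_{j}\sum_{r<|k|\le R}
\pi^r_s(j)\,q^k\,\pi^R_{t-s}(x-j-k)\,ds .
\]
Multiplying by $e^{y|x|}$ and summing gives \eqref{eq:duhamel}. Taking $R=\infty$
and $y=0$ gives \eqref{eq:duhamel0}.
\end{proof}

\begin{lemma}\label{lem:volume}
Let $q$ be admissible, $n'=\lfloor n/2\rfloor$, $0\le r\le n'$ and $1\le R\le n$.
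Let each of $Q,Q'$ be either $P^{n_1}$ for some $n_1\ge n$, or the law of a
solution of \eqref{eq:infinite}. Then
\[
\big\|Q^{V_r}_T-(Q')^{V_r}_T\big\|^2\le\frac{16\,T|V_r|}{\amin}
\Big(\bar\kappa_R^2\,g_R(T)+\kappa_*^2\,e^{1-(n'-r)/R}\,\Phi_R(T,1/R)\Big).
\]
\end{lemma}

\begin{proof}
Let $B=V_{n'}$. Differences of points of $B$ lie in $V_n$, so all the noises in
question have the same covariance on $B$. Let $\tilde P$ be the law of the system
on $B$ which keeps only the synapses of length at most $R$ with both ends in $B$.
Under $Q$ and under $Q'$, the process $Z^B$ solves this system with the same
initial law and with an additional drift satisfying
\[
|u^j|\le\bar\kappa_R+\kappa_*\one_{\{|j|>n'-R\}} .
\]
Apply Proposition~\ref{prop:hier} with $q^{ji}=q^{i-j}\one_{\{|i-j|\le R\}}$, so
that $\Prob_{V_r}(j\in\A_T)\le\sum_{i\in V_r}\pi^R_T(j-i)$. It shows that the
entropies of $Q_T^{V_r}$ and $(Q')_T^{V_r}$ relative to $\tilde P_T^{V_r}$ are at
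most one eighth of the stated bound. Pinsker's inequality and the triangle
inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
(i) Take $R=\sqrt n$ in Lemma~\ref{lem:volume}. For fixed $r$ and $T$ the bound
tends to $0$, by Lemma~\ref{lem:basic}. This proves uniqueness. It also shows that
the marginals of $P^n$ converge in total variation to those of some law $P$ on
$\T^{\Z^d}$.

Under $P$, define $W$ by \eqref{eq:infinite}. Let $v$ be finitely supported, and
let $\Psi$ be a bounded measurable function of finitely many paths on $[0,s]$. For
$t>s$ and large $n$,
\[
\E_{P^n}\big[\Psi\,e^{i\langle v,W^n_t-W^n_s\rangle}\big]
=\E_{P^n}[\Psi]\,e^{-(t-s)\langle v,av\rangle/2}.
\]
Up to an error of at most $t\bar\kappa_R$, both $W^{n,j}_t$ and $W^j_t$ equal the
same measurable function of the paths in $j+V_R$. Letting $n\to\infty$ and then
$R\to\infty$ gives the same identity for $W$ under $P$. Hence $P$ is a solution.

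(ii) Fix an admissible $q$. We apply Proposition~\ref{prop:hier} on the torus
$B=V_n$, with $q^{ji}=q^{(i-j)\bmod V_n}$. For this chain,
\begin{equation}\label{eq:torus}
\sum_{i}\Prob_{\{j\}}(i\in\A_T)=\sum_{i}\Prob_{\{i\}}(j\in\A_T)\le g(T).
\end{equation}
The equality is translation invariance. For the inequality, we build the chain
from the arrows on $\Z^d$. Give each occupied site of the torus one representative
in $\Z^d$, and use only the arrows with $k\in V_n$ which leave representatives.
When such an arrow reaches a new site of the torus, its head becomes the
representative of that site. All representatives belong to the cluster in $\Z^d$,
which proves \eqref{eq:torus}.

Take for $Q$ the finite network with parameters $(\theta',\rho')$. Then
$u^j=(\theta'-\theta)\one_{[0,1]}$ and $H_0(A)=|A|H(\rho'|\rho)$. This gives (ii)
on the torus, with $g$ in place of $\Gamma$. Take the infimum over $q$, and let
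$n\to\infty$ using (i) and the lower semicontinuity of relative entropy.

(iii) We may assume that $H_T(V_n)<\infty$. By Girsanov theory under finite
entropy \cite{leonard}, $Q$ is then the law of a solution with an additional drift
$u$, and
\[
H_0(V_n)+\frac1{2\amax}\E\int_0^T|u_t|^2dt\le H_T(V_n).
\]
Order the sites. Let $h_i$ be the mean entropy, relative to $\rho$, of the law
under $Q$ of $Z_0^i$ given the initial values at all earlier sites. By the chain
rule and convexity, $H_0(A)\le\sum_{i\in A}h_i$, with equality for $A=V_n$. Sum
Proposition~\ref{prop:hier} over the sets $A=\{j\}$ and use \eqref{eq:torus}:
\[
\sum_jH_T(\{j\})\le g(T)\Big(H_0(V_n)+\frac1{\amin}\E\int_0^T|u_t|^2dt\Big)
\le\frac{2\amax}{\amin}\,g(T)\,H_T(V_n).
\]
This proves \eqref{eq:subadd}.

For \eqref{eq:conc} we use Marton's argument \cite{marton}. Let $E$ be the event
that the average exceeds its mean by at least $\eta$. If $P^n(E)>0$, take
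$Q=P^n(\cdot|E)$, whose relative entropy is $-\log P^n(E)$. By the inequalities of
Pinsker and Jensen,
\[
\eta^2\le\frac2{|V_n|}\sum_jH_T(\{j\})\le-\frac{2\Gamma_*(T)}{|V_n|}\log P^n(E).
\]
The other tail follows by replacing $f$ with $-f$.

(iv) Assume that $I_T(\nu)<\infty$. Let $f$ be bounded and continuous and let
$\delta>0$. Let $E_n$ be the event that
$|V_n|^{-1}\sum_jf(U^j)>\int f\,d\nu^{\{0\}}_T-\delta$. It says that $\hat\mu^n$
lies in a fixed open neighbourhood of $\nu$, so
$\limsup_n-|V_n|^{-1}\log P^n(E_n)\le I_T(\nu)$. Apply \eqref{eq:subadd} to
$Q=P^n(\cdot|E_n)$, and bound each term on its left by the Donsker--Varadhan
formula. This gives
\[
\int f\,d\nu_T^{\{0\}}-\delta-\log\E_{P^n}e^{f(U^0)}
\le-\frac{\Gamma_*(T)}{|V_n|}\log P^n(E_n).
\]
Let $n\to\infty$ and $\delta\to0$, and take the supremum over $f$.
\end{proof}

By (ii) and Pinsker's inequality, every observable satisfies
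\begin{equation}\label{eq:lip}
\sup_{t\le T}|\m_t(\theta)-\m_t(\theta')|\le\sqrt{2\Gamma(T)/\amin}\;|\theta-\theta'| .
\end{equation}

\subsection{Growth of the Cluster}

We need bounds on the expected volume $g$, in forms suited to
Lemma~\ref{lem:volume}, and we prove them directly. The exponents in
Lemma~\ref{lem:power} are those of \cite{cd}.

\begin{proof}[Proof of Theorem \ref{thm:chaos}(a)]
Take $q=2\kappa_*\kappa/\amin$, and write $\hat g(z)=\int_0^\infty e^{-zt}g(t)dt$,
and likewise for $g_R$. With $z_0=q_*+1$ we have $\hat g(z_0)\le1$. Fix
$z_*\in(0,z_0)$. By \eqref{eq:cone} there is a constant $C_*$ such that
\[
\int_{C_*\log R}^\infty e^{-z_*t}g_R(t)\,dt\le1\qquad\text{for all }R\ge2 .
\]
Choose $i_0$ so that $R_i=r_{3i+i_0}$ satisfies $\bar q(R_i)\le8^{-i-1}$ for all
$i\ge0$. Define
\[
z_{i+1}=\max\Big(z_*,\ z_i-\frac1{C_*\log R_i}\Big).
\]
We show by induction that $\hat g(z_i)\le8^i$. Splitting the integral at
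$C_*\log R_i$ and using $g_{R_i}\le g$,
\[
\hat g_{R_i}(z_{i+1})\le e\,\hat g(z_i)+1\le4\cdot8^i .
\]
Hence $\bar q(R_i)\hat g_{R_i}(z_{i+1})\le1/2$. Since $g$ is locally bounded, we
may iterate \eqref{eq:duhamel0} to get
$g\le\sum_{l\ge1}\bar q(R_i)^{l-1}g_{R_i}^{*l}$, where $*$ is convolution in time.
Therefore $\hat g(z_{i+1})\le2\hat g_{R_i}(z_{i+1})\le8^{i+1}$.

The sequence $(r_i)$ is nondecreasing, so $\sum_i1/\log R_i=\infty$. Thus
$z_i=z_*$ for some $i$, and $\hat g(z_*)<\infty$. As $g$ is increasing,
$g(t)=O(e^{z_*t})$. Since $z_*$ was arbitrary, $\log\Gamma(T)=o(T)$. The
statements about $\lambda$ and $h$ follow from \eqref{eq:lip}.
\end{proof}

\begin{lemma}\label{lem:power}
Suppose that $\bar q(R)\le CR^{-p}$ for all $R\ge1$.
\begin{enumerate}
\item[(a)] If $0<p<d$ and $\log_2\frac{2d}{d+p}<\Delta'<1$, then
$\log g(t)\le Ct^{\Delta'}$ for all $t\ge0$.
\item[(b)] If $p>d$ and $0<\zeta<\min(1,p-d)$, there are $c,C>0$ such that
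$\Phi_R(cR^\zeta,1/R)\le CR^d$ and $g(cR^\zeta)\le CR^d$ for all large $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $M=\sup_{s\le t}g(s)g(t-s)\ge1$ and $\varpi=d/(d+p)$. Taking
$r=M^{1/(d+p)}$ in \eqref{eq:duhamel0}, and using \eqref{eq:cone}, we get
$g(t)\le C(1+t)^dM^\varpi$. Let $K_T=\sup_{0<t\le T}t^{-\Delta'}\log g(t)$, which
is finite because $\log g(t)\le q_*t$. By concavity,
$\log M\le2^{1-\Delta'}K_Tt^{\Delta'}$ for $t\le T$. Treating $t\le1$ and $t\ge1$
separately, we find that
\[
K_T\le C+\varpi2^{1-\Delta'}K_T,
\]
with $C$ independent of $T$. As $\varpi2^{1-\Delta'}<1$, the numbers $K_T$ are
bounded.

(b) Choose $\delta>0$ with $(1+\delta)(d+\zeta)<p$, and let $C_1=2(3^de+1)$.
Consider the statement
\begin{equation}\label{eq:ind}
\Phi_r(cr^\zeta,1/r)\le C_1r^d .
\end{equation}
We claim that there is an $R_0>1$, independent of $c\in(0,1]$, such that
\eqref{eq:ind} for some $r\ge R_0$ implies \eqref{eq:ind} for $R=r^{1+\delta}$.

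Let $t=cR^\zeta$. For large $r$ we have $R\ge2r$, and by \eqref{eq:submult},
\[
\log\Phi_r(t,1/r)\le\big\lceil(R/r)^\zeta\big\rceil\log(C_1r^d)\le\frac R{2r}.
\]
If $|x|>R$, then $e^{|x|/R}\le e^{|x|/r}e^{-R/2r}$. Hence
$\Phi_r(t,1/R)\le e(3R)^d+1\le C_1R^d/2$. By the choice of $\delta$, for large $r$
\[
e\,\bar q(r)\,t\,\Phi_r(t,1/R)\le Cr^{-p}R^{d+\zeta}\le\tfrac12 .
\]
So \eqref{eq:duhamel} gives $\Phi_R(t,1/R)\le2\Phi_r(t,1/R)\le C_1R^d$, which is
the claim.

By \eqref{eq:submult} we may choose $c$ so small that \eqref{eq:ind} holds for all
$r\in[R_0,R_0^{1+\delta}]$. It then holds for all $r\ge R_0$. Finally, for
$t=cR^\zeta$ we have $\bar q(R)\,t\,g_R(t)\le CR^{d+\zeta-p}\to0$. Thus
\eqref{eq:duhamel0} gives $g(t)\le2g_R(t)\le2C_1R^d$ for large $R$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:power}(a) and \ref{thm:horizon}(a)]
Let $0<p<2(\alpha-d)$. Then $\sum_{k\neq0}|k|^{-2\alpha+d+p}<\infty$, so
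$q^k=C|k|^{-d-p}$ is admissible for $C$ large. Letting $p\uparrow2(\alpha-d)$ in
Lemma~\ref{lem:power} proves Theorem~\ref{thm:power}(a).

For Theorem~\ref{thm:horizon}(a), it follows that $\Gamma(T_n)=o(n^d)$. In view of
\eqref{eq:conc}, it remains to show that the bound of Lemma~\ref{lem:volume}, with
$r=0$ and $T=T_n$, tends to $0$.

If $\alpha<3d/2$, take $R=\sqrt n$ and $p$ close to $2(\alpha-d)$. Then
$T_ng_R(T_n)\le n^{o(1)}$ and $\bar\kappa_R^2\le Cn^{d-\alpha}$, so the first term
vanishes in the limit. So does the second, by \eqref{eq:submult}.

If $\alpha>3d/2$, we may assume that $\varepsilon<\zeta_*$. Choose $\zeta<\zeta_*$
and $\delta\in(0,1)$ with $(1-\delta)\zeta>\zeta_*-\varepsilon$, and choose
$p\in(d+\zeta,2(\alpha-d))$. Take $R=n^{1-\delta}$, so that $T_n\le cR^\zeta$ for
large $n$. By Lemma~\ref{lem:power}(b) the bound is at most
$CR^{d+\zeta}\big(R^{-2(\alpha-d)}+e^{-n^\delta/3}\big)$, which tends to $0$.
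\end{proof}

\section{Networks which Attain the Bounds}\label{sec:lower}

In this section $\rho=\delta_0$, $\mathfrak b=0$, and the synapses are silent
during $[0,1]$. Thus $U^j_1=\theta+W^j_1$. A nonnegative summable kernel $J$ acts
on fields by $(Jy)^j=\sum_kJ^ky^{j+k}$. A product of kernels is their convolution,
and $\|JJ'\|_2\le\|J\|_2\|J'\|_1$. We call $\|J\|_1$ the \emph{mass} of $J$.

\subsection{Networks which Operate in Rounds}

Choose a noise level $\varsigma\in(0,1]$, a function $S:\R\to[-1,1]$ with
Lipschitz constant $K$, and a starting time $t_0\ge1$. For each round $l\ge1$,
choose a number $\gamma_l\ge1$, a kernel $0\le J_l\le\gamma_l\kappa$ and an offset
$\beta_l\in\R$. Round $l$ has duration
\begin{equation}\label{eq:duration}
\tau_l=4\amax\gamma_l^2/\varsigma^2,
\end{equation}
and ends at $t_l=t_{l-1}+\tau_l$. With $\gamma_0=\varsigma/\sqrt{\amax}$, define
the following functions of the path $U^j$:
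\[
x^j_0=\gamma_0U^j_1,\qquad
x^j_l=\beta_l+\frac{2\gamma_l}{\tau_l}\big(U^j_{t_l}-U^j_{t_{l-1}}\big).
\]
For $t\in[t_{l-1},t_l]$, let
\[
\Lambda^k_t(U^j,U^{j+k})=\frac{J^k_l}{\gamma_l}\,
\sin^2\!\Big(\frac{\pi(t-t_{l-1})}{\tau_l}\Big)\,S\big(x^{j+k}_{l-1}\big),
\]
and let $\Lambda_t^k=0$ outside the rounds. Then $|\Lambda^k|\le\kappa^k$.
Moreover $\Lambda^k_t$ is continuous in $t$, and it is Lipschitz for the supremum
norm on paths with constant $CK\kappa^k$, where $C$ depends only on $\amax$.

Integrating \eqref{eq:infinite} over each round gives
\begin{equation}\label{eq:rounds}
x_0=u+\xi_0,\qquad x_l=\beta_l+J_lS(x_{l-1})+\xi_l .
\end{equation}
The input field $u$ is the constant $\vartheta=\gamma_0\theta$. The $\xi_l$ are
independent, identically distributed, centred and stationary Gaussian fields. Their
covariance operator is $\varsigma^2a/\amax\le\varsigma^2$. We shall also consider
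\eqref{eq:rounds} with other bounded input fields $u$.

\begin{lemma}\label{lem:rounds}
\begin{enumerate}
\item[(a)] If $u$ and the $\xi_l$ are changed by $\delta u$ and $\delta\xi_l$,
then at every site
\[
|\delta x_L|\le K^LJ_L\cdots J_1|\delta u|
+\sum_{l=0}^LK^{L-l}J_L\cdots J_{l+1}|\delta\xi_l| .
\]
\item[(b)] Let $F$ be a function of the noise such that
$|\delta F|\le\sum_{l,j}c^j_l|\delta\xi^j_l|$, with summable $c^j_l\ge0$. Put
$v=\varsigma^2\sum_{l,j}(c^j_l)^2$. Then $\Var F\le v$, and
$\Prob(|F-\E F|\ge y)\le2e^{-y^2/2v}$ for $y>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by induction on $L$. For finitely many variables, part (b)
consists of the Gaussian Poincar\'e and concentration inequalities \cite{blm}. In
general, set all but finitely many variables to zero and pass to the limit in
$L^2$.
\end{proof}

Both constructions use the same schedule. Let $\lev(l)=m$ if $l$ is an odd
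multiple of $2^{m-1}$, so that the levels are $1,2,1,3,1,2,1,4,\dots$ The data of
a round depend only on its level $m$, and we write them as
$J_{(m)},\gamma_{(m)},\beta_{(m)}$. The mass of $J_{(m)}$ is denoted by
$\epsilon_m$. Since $\lev(2^m+l)=\lev(l)$ for $1\le l<2^m$, the fields
$x_{2^m},\dots,x_{2^{m+1}-1}$ obey the same recursion as $x_0,\dots,x_{2^m-1}$,
with fresh noise and with the input
\begin{equation}\label{eq:input}
u=\beta_{(m+1)}+J_{(m+1)}S(x_{2^m-1}).
\end{equation}

\subsection{Proof of Theorem \ref{thm:chaos}(b)}

Each round stretches and folds the mean activity, but it also amplifies
differences between distant regions. A round of level $m$ removes these differences
by using only very long synapses. The price is that the signal is multiplied by
the small number $\epsilon_m$. The series condition makes the total price smaller
than the total gain.

\medskip\noindent\textit{Step 1: the parameters.}
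Let $K$ be large. Take $S(x)=\sin(Kx)$, $\varsigma=1/(2K)$, $t_0=1$,
$\gamma_{(m)}=1$ and
\[
R_m=\big\lceil K^{9\cdot2^m/\chi}\big\rceil,\qquad
J^k_{(m)}=\kappa^k\one_{\{|k|>R_m\}},\qquad\epsilon_m=\bar\kappa_{R_m}.
\]
The offsets are chosen in Step 3. Convergence of the series forces $r_i\to\infty$,
so $\epsilon_m>0$. For large $K$ we have $\epsilon_m\le1$ and
\begin{equation}\label{eq:l2}
\|J_{(m)}\|_2^2\le\sup_{|k|>R_m}\kappa^k\le K^{-8\cdot2^m}\qquad\text{for all }m\ge1.
\end{equation}
Put $\Sigma=\sum_{m\ge1}2^{-m}\log(12/\epsilon_m)$ and $\ell=(18/\chi)\log K$, so
that $\log R_m\le2^m\ell$. By the definition of $r_i$, we have
$\log_2(1/\epsilon_m)\le1+\#\{i:r_i\le R_m\}$. Hence
\[
\Sigma\le\log24+\sum_{i\ge1}\ \sum_{m\ge1:\,2^m\ell\ge\log r_i}2^{-m}
\le\log24+\sum_{i\ge1}\min\Big(1,\frac{2\ell}{\log r_i}\Big).
\]
By dominated convergence this is $o(\ell)$ as $K\to\infty$. We may therefore take
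$K$ so large that
\begin{equation}\label{eq:budget}
\Sigma\le\tfrac14\log(K/4).
\end{equation}

\medskip\noindent\textit{Step 2: the means almost compose.}
For the constant input $\vartheta\in\R$, let
\[
\phi_m(\vartheta)=\E\,S(x^0_{2^m-1}),\qquad
\psi_l(\vartheta)=\E\tanh(x_l^0),\qquad
F_m(\vartheta)=\beta_{(m+1)}+\epsilon_{m+1}\phi_m(\vartheta).
\]
These functions are continuous, by Lemma~\ref{lem:rounds}(a). The field $u$ in
\eqref{eq:input} has mean $F_m(\vartheta)$ at every site. All masses are at most
$1$, so Lemma~\ref{lem:rounds} gives
\[
\Var u^j\le\varsigma^2\sum_{l=0}^{2^m-1}K^{2(2^m-l)}\|J_{(m+1)}\|_2^2
\le K^{2\cdot2^m}\|J_{(m+1)}\|^2_2 .
\]
Now replace $u$ by its mean, keeping the later noise fixed. By
Lemma~\ref{lem:rounds}(a), this changes $S(x^0_{2^{m+1}-1})$, and each
$x^0_{2^m+l}$ with $0\le l<2^m$, by at most
$K^{2\cdot2^m}\|J_{(m+1)}\|_2$ in $L^1$. With $\delta_m=K^{-6\cdot2^m}$, it follows
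from \eqref{eq:l2} that
\begin{equation}\label{eq:compose}
|\phi_{m+1}-\phi_m\circ F_m|\le\delta_m,\qquad
|\psi_{2^m+l}-\psi_l\circ F_m|\le\delta_m\quad(0\le l<2^m).
\end{equation}
This holds on all of $\R$, whatever the offsets.

\medskip\noindent\textit{Step 3: counting branches.}
Let $c_m=\frac34-\sum_{i<m}\delta_i$ and $\eta_m=\frac1K-2\sum_{i<m}\delta_i$,
where the sums start at $i=0$. For large $K$ we have $c_m\ge1/2$ and
$\eta_m\ge1/(2K)$. For each $m\ge0$ we construct a family $\mathcal D_m$ of $N_m$
disjoint closed intervals in $[-1,1]$ such that:
\begin{enumerate}
\item[(1)] $\phi_m(D)\supset[-c_m,c_m]$ for each $D\in\mathcal D_m$;
\item[(2)] $\max_{l<2^m}|\psi_l(\vartheta)-\psi_l(\vartheta')|\ge\eta_m$ whenever
$\vartheta,\vartheta'$ lie in different intervals of $\mathcal D_m$;
\item[(3)] $2^{-m}\log N_m\ge\log(K/4)-\sum_{i=1}^m2^{-i}\log(12/\epsilon_i)$.
\end{enumerate}
These statements involve only the offsets $\beta_{(1)},\dots,\beta_{(m)}$.

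For $m=0$ we have $\phi_0(\vartheta)=\varrho\sin(K\vartheta)$, with
$\varrho\ge e^{-1/8}>3/4$. Take those intervals
$\{|K\vartheta-2\pi i|\le\pi/2\}$, $i\in\Z$, which lie in $[-1,1]$. They are at
distance at least $\pi/K$ from one another. For large $K$ there are at least $K/4$
of them, and $\psi_0'\ge1/\pi$ on $[-1,1]$ because $\tanh'(1)>1/\pi$. Thus
(1)--(3) hold.

Suppose that $\mathcal D_m$ is given, and write $\epsilon=\epsilon_{m+1}$. By (3)
and \eqref{eq:budget},
\begin{equation}\label{eq:many}
\log N_m\ge\tfrac34\,2^m\log(K/4)\ge2^{m+1}\Sigma\ge\log(12/\epsilon).
\end{equation}
Cover $[-1,1]$ by at most $3/\epsilon$ closed windows of length $\epsilon$. Some
window meets at least $\epsilon N_m/3$ intervals of $\mathcal D_m$, and it contains
all but at most two of these. By \eqref{eq:many} it contains at least
$\epsilon N_m/6$. Let $\beta_{(m+1)}$ be the centre of this window.

By (1), $F_m(D)$ contains the window for every $D\in\mathcal D_m$. So for each
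$D\in\mathcal D_m$, and each $D'\in\mathcal D_m$ inside the window, continuity
provides a closed interval $D''\subset D$ with $F_m(D'')=D'$. Let
$\mathcal D_{m+1}$ consist of one such interval for each pair $(D,D')$. These
intervals are disjoint, and $N_{m+1}\ge\epsilon N_m^2/6$. This gives (3).

The function $\phi_m\circ F_m$ takes both values $\pm c_m$ on $D''$. So (1)
follows from \eqref{eq:compose} and continuity. For (2), points belonging to
different intervals $D$ are already separated by $\eta_m$ at some $l<2^m$. Points
belonging to the same $D$ and different $D'$ are separated by $\eta_m-2\delta_m$
at some round $2^m+l$, by \eqref{eq:compose}. This completes the induction.

\medskip\noindent\textit{Step 4: conclusion.}
All rounds have the same duration $\tau=16\amax K^2$. Let $f_t=0$ for $t<1$, and
$f_t(U^j)=\tanh(x^j_l)$ for $t_l\le t<t_{l+1}$. Let
$\Theta=[-1/\gamma_0,1/\gamma_0]$. Choosing one point in each interval of
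$\mathcal D_m$, we see from (2) that $\mathcal N\big(1+2^m\tau,1/(2K)\big)\ge N_m$.
By \eqref{eq:many},
\[
h\ge\frac{3\log(K/4)}{4\tau}>0. \tag*{$\square$}
\]

\subsection{Proof of Theorems \ref{thm:power}(b) and \ref{thm:horizon}(b)}

By an \emph{amplifier} of duration $T$ for the stimulus $\theta>0$, we mean a
choice of interactions on a time interval $[t_0,t_0+T]$, $t_0\ge1$, together with
a function $f$ bounded by $1$, such that the following hold.
\begin{itemize}
\item The interactions and $f$ depend on each path only through its value at time
$1$ and its increments on $[t_0,t_0+T]$.
\item The mean of $f(U^0)$ under the stimulus $\theta$ exceeds its mean under the
stimulus $0$ by at least $1/4$.
\end{itemize}
An amplifier can be started at any $t_0\geq1$, and it is not affected by the
interactions between times $1$ and $t_0$. From now on
$\kappa^k\ge c(1+|k|)^{-\alpha}$, and $\sigma=2(\alpha-d)/d$.

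\begin{lemma}\label{lem:amp}
Let $M\ge1$ and $1=G_0\le G_1\le\dots\le G_M$. There is an amplifier for a
stimulus $\theta\le C\sqrt M/G_M$, of duration at most
\[
CM\sum_{m=1}^M2^{M-m}\big(1+2^{\sigma m}G_m^{1+\sigma}G_{m-1}^{-2}\big)^2 .
\]
The constant $C$ does not depend on $M$ or on the $G_m$.
\end{lemma}

\begin{proof}
We use $L=2^M-1$ rounds, with $S(x)=\max(-1,\min(1,x))$, no offsets, and
$\varsigma^2=1/(16(M+2))$. Let $J_{(m)}$ be uniform on $V_{R_m}$ with mass
$\epsilon_m$, where
\[
R_m=\big\lceil(2^mG_m)^{2/d}\big\rceil,\qquad\epsilon_m=G_m/G_{m-1}^2 .
\]
Then $J_{(m)}\le\gamma_{(m)}\kappa$ with $\gamma_{(m)}=1+C\epsilon_mR_m^{\alpha-d}$.
There are $2^{M-m}$ rounds of level $m$, so \eqref{eq:duration} gives the stated
duration.

Consider a run of consecutive rounds whose highest level is $m$. It has fewer than
$2^m$ rounds, and exactly one of them has level $m$. By induction on $m$, the
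product of its masses is at most $G_{m-1}\epsilon_mG_{m-1}=G_m$. For the full run
$1,\dots,L$ the product equals $G_M$. The product of the kernels in a run with
highest level $m$ therefore has $\ell^2$ norm at most
$G_m|V_{R_m}|^{-1/2}\le2^{-m}$. At most $2^m$ such runs end at any given round. So
for every $l\le L$,
\[
\sum_{i=0}^l\|J_l\cdots J_{i+1}\|_2^2\le1+\sum_{m\ge1}2^m4^{-m}=2 .
\]
Write $x_l(\vartheta)$ for the solution of \eqref{eq:rounds} with input
$\vartheta$. The variable $x_l^j(0)$ is an odd function of the noise, so it has
mean zero. By Lemma~\ref{lem:rounds} with $K=1$, the event
$E^j_l=\{|x^j_l(0)|\le1/2\}$ satisfies
\begin{equation}\label{eq:clip}
1-\Prob(E_l^j)\le2e^{-1/(16\varsigma^2)}\le2^{-M-1}.
\end{equation}

Take $\vartheta=1/(2G_M)$, and use the same noise for both inputs. The kernels are
nonnegative and $S$ is nondecreasing, so $0\le x_l(\vartheta)-x_l(0)\le1/2$ for
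all $l\le L$. On $E_l^j$, both $x^j_l(\vartheta)$ and $x_l^j(0)$ lie in $[-1,1]$,
where $S$ is the identity. Hence $Y_l=S(x_l(\vartheta))-S(x_l(0))\ge0$ satisfies
\[
Y_0^j\ge\vartheta\one_{E^j_0},\qquad Y^j_l\ge\one_{E^j_l}\,(J_lY_{l-1})^j .
\]
Expand this over the sequences of sites $j_0,\dots,j_L$ with $j_L=0$. By
\eqref{eq:clip} and a union bound over $L+1=2^M$ events,
\[
\E Y^0_L\ge\vartheta\sum_{j_0,\dots,j_{L-1}}\ \prod_{l=1}^LJ_l^{\,j_{l-1}-j_l}\
\Prob\Big(\bigcap_{l=0}^LE_l^{j_l}\Big)\ge\frac{\vartheta G_M}2=\frac14 .
\]
So we may take $f=S(x_L)$ and $\theta=\vartheta/\gamma_0$.
\end{proof}

When the synapses decay quickly, it is better to pass digital messages between
neighbours.

\begin{lemma}\label{lem:digital}
For all large integers $R$ there is an amplifier for a stimulus
$\theta\le CR^{-d/2}$, of duration at most $CR\log^2R$.
\end{lemma}

\begin{proof}
Let $\mathfrak s^j=\one_{\{U^j_1>0\}}$, and let $X^j$ be the sum of
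$\mathfrak s^{j+k}$ over $k\in\{0,\dots,R-1\}^d$. The maximal correlation of two
jointly Gaussian variables is the absolute value of their correlation. Hence
$|\operatorname{Cov}(\mathfrak s^j,\mathfrak s^k)|\le|a^{k-j}|/a^0$, and
$\Var X^j\le CR^d$ for every stimulus. The mean of $X^j$ is $R^d/2$ when
$\theta=0$, and is at least $R^d(1/2+c\theta)$ when $0<\theta\le1$. Take
$\theta=C'R^{-d/2}$ with $C'$ large. By Chebyshev's inequality, a threshold test
on $X^j$ distinguishes $\theta$ from $0$ with both error probabilities at most
$1/8$.

The sums $X^j$ can be computed in $d$ passes, starting from the values
$v^j=\mathfrak s^j$. In pass $i$, set $y^j=v^j$, and perform $R-1$ simultaneous
updates $y^j\leftarrow v^j+y^{j+e_i}$, where $e_i$ is the $i$th unit vector. Then
set $v^j=y^j$. We cap all integers at $R^d$, which has no effect unless an error
occurs. Each update requires the transmission of $O(\log R)$ bits from $j+e_i$ to
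$j$.

To transmit one bit, set $\Lambda^{e_i}=\pm\kappa^{e_i}$ according to its value
for a time $C\log R$, with all other synapses silent. The receiver reads the sign
of its own increment over this time. Thus all the data held by a neuron are
functions of its own path. For $C$ large, each bit is misread with probability at
most $R^{-d-2}$. At most $CR^{d+1}\log R$ transmissions affect the result at site
$0$, so this result equals $X^0$ with probability $1-o(1)$. Let $f$ be the
indicator that the result exceeds the threshold. Its two means differ by at least
$3/4-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}(b)]
We first show that for each $\varepsilon>0$ and all large $T$, there is an
amplifier of duration at most $T$ with $\theta^{-2}\ge\mathcal G(T,-\varepsilon)$.

Suppose that $\alpha<3d/2$, so that $\sigma<1$ and $2^\Delta=2/(1+\sigma)$. Fix
$0<\Delta'<\Delta$ and take $G_m=\exp(2^{\Delta'm}-1)$ in Lemma~\ref{lem:amp}.
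Since $(1+\sigma)2^{\Delta'}<2$, the numbers
$2^{\sigma m}G_m^{1+\sigma}G_{m-1}^{-2}$ are bounded. The duration is therefore at
most $CM2^M$. With the largest $M$ such that $CM2^M\le T$, we get
$\log(1/\theta)\ge T^{\Delta'-o(1)}$. It suffices to take $\Delta'$ close to
$\Delta$.

Suppose that $3d/2<\alpha\le(3d+1)/2$, so that $\sigma-1=\zeta_*/d>0$. Take
$G_m=G^m$ for a large constant $G$. The duration is at most
$C_GM\big(4^\sigma G^{2(\sigma-1)}\big)^M$. With the largest $M$ for which this is
at most $T$,
\[
\liminf_{T\to\infty}\frac{\log\theta^{-2}}{\log T}\ge
\frac{2\log G}{\sigma\log4+2(\sigma-1)\log G}.
\]
The right side tends to $d/\zeta_*$ as $G\to\infty$.

If $\alpha>(3d+1)/2$, then $\zeta_*=1$, and Lemma~\ref{lem:digital} gives
$\theta^{-2}\ge T^{d-o(1)}$.

We now assemble a single network. Let $\varepsilon_i\downarrow0$ sufficiently
slowly. For each large $i$, run on $[2^i,2^{i+1}]$ an amplifier with
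$\theta^{-2}\ge\mathcal G(2^i,-\varepsilon_i)$. For $2^{i+1}\le T<2^{i+2}$, let
$f_T$ and $\theta_T$ be the function and the stimulus of this amplifier. Since
$2^i\ge T/4$, this proves \eqref{eq:gain}.

By Girsanov's theorem,
\begin{equation}\label{eq:cost}
H(P^{n,\theta_T}|P^{n,0})\le\frac{|V_n|\,\theta_T^2}{2\amin}.
\end{equation}
Let $E_n$ be the event in \eqref{eq:cheap}. By \eqref{eq:gain} and
Theorem~\ref{thm:entropy}, $P^{n,\theta_T}(E_n)\to1$. The standard inequality
$Q(E)\log(1/P(E))\le H(Q|P)+\log2$ now gives \eqref{eq:cheap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:horizon}(b)]
Let $T=T_n$. By \eqref{eq:gain}, $|V_n|\theta_T^2\to0$. Hence
$\|P^{n,\theta_T}-P^{n,0}\|\to0$, by \eqref{eq:cost}. The events
$E=\{|\m^n_T-\m_T(0)|<1/8\}$ and $E'=\{|\m^n_T-\m_T(\theta_T)|<1/8\}$ are
disjoint, again by \eqref{eq:gain}. Therefore
$P^{n,0}(E)+P^{n,\theta_T}(E')\le1+o(1)$, and one of the two terms is at most
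$1/2+o(1)$.
\end{proof}

\section{An Application: FitzHugh--Nagumo Neurons with Hebbian Learning}
\label{sec:fhn}

We finish with the main example of \cite{fm}, driven by noise satisfying
Assumption~\ref{ass:noise}. With indices taken modulo $V_n$, the voltage $v^j$ and
the recovery variable $w^j$ obey
\begin{align*}
dv^j_t&=\Big(v^j_t-\tfrac13(v^j_t)^3-w^j_t+\theta\one_{[0,1]}(t)
+\sum_{k\in V_n}\mathcal J^{j,k}_t\,S_1(v^j_t)\,S_2(v^{j+k}_t)\Big)dt+dW^{n,j}_t,\\
dw^j_t&=(v^j_t+\mathfrak a-\mathfrak cw^j_t)\,dt,\qquad w_0^j=0 .
\end{align*}
The response functions $S_1,S_2$ are measurable and bounded by $\bar S$. The
conductances follow the Hebbian rule
\[
\frac d{dt}\mathcal J^{j,k}_t
=c_1\big(\bar{\mathcal J}^k-\mathcal J_t^{j,k}\big)\,
\mathfrak v(v^j_t)\,\mathfrak v(v^{j+k}_t)-c_2\,\mathcal J^{j,k}_t .
\]
Here $c_1,c_2\ge0$, the activity function $\mathfrak v$ is bounded, measurable and
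nonnegative, and $\sum_k\bar{\mathcal J}^k<\infty$. The initial conductance
depends only on $k$ and lies in $[0,\bar{\mathcal J}^k]$.

The equations for $w^j$ and $\mathcal J^{j,k}$ are linear. They express these
variables as non-anticipating functions of $v^j$ and of $(v^j,v^{j+k})$
respectively. The interval $[0,\bar{\mathcal J}^k]$ is invariant, so
Assumption~\ref{ass:synapse} holds with $\kappa^k=\bar S^2\bar{\mathcal J}^k$.

For Assumption~\ref{ass:neuron}, fix a continuous input path $z$ and put $y=v-z$.
Then $(y,w)$ solves an ordinary differential equation which is locally Lipschitz
in $(y,w)$. Since $-y(y+z)^3\le Cz^4$, the quantity $y^2+w^2$ cannot blow up in
finite time. The solution is therefore unique and global, and it depends
continuously and causally on $z$.

Theorem~\ref{thm:entropy} and parts (a) of
Theorems~\ref{thm:chaos}--\ref{thm:horizon} thus apply, for all values of the
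parameters. Consider a two-dimensional sheet of $N=|V_n|$ neurons, with
$\bar{\mathcal J}^k\le C(1+|k|)^{-\alpha}$.
\begin{itemize}
\item For every $\alpha>2$, the mean activity has zero entropy and no positive
Lyapunov exponent with respect to the stimulus. This holds however strong the
coupling is and however weak the nondegenerate noise.
\item For $\alpha>3$, the cost per neuron of a macroscopic deviation decays at
most polynomially in $T$. The infinite network describes the finite one up to a
time which is a power of $N$.
\item For $\alpha\ge7/2$, and in particular for exponentially decaying synapses,
this cost is at least $T^{-2-o(1)}$. The description is valid at all times up to
$N^{1/2-\varepsilon}$, for every $\varepsilon>0$.
\end{itemize}

\end{document}
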